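# Sharp Error Bounds for the Variance Model of Deflated Trace Estimation, with and without Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace of a large implicit matrix is usually estimated by the Hutchinson method, whose variance is reduced by deflation and by probing. Gambhir, Stathopoulos and Orginos modeled the deflated variance by its expectation over random unitary singular vectors. For a prescribed spectrum and no probing, they bounded the relative standard deviation about this model by $O((N-k)/N^{3/2})$, where $k$ of the $N$ singular triplets are deflated. In this paper we determine the error of the model in two senses.

First, we show that the relative standard deviation is of exact order $N^{-3/2}$ for every spectrum and every $k$. We find the constant, and its counterpart under probing.

Second, we show that with overwhelming probability the model holds for all spectra at once, including those that depend on the singular vectors, and we find the best constants for every $k$ and every regular probing pattern. Without probing, the ratio of the true variance to the model ranges from $1-(3+o(1))/N$ to $1+(1+o(1))/N$. As a result, the criteria for the success of deflation hold for individual matrices and not only in expectation.

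## 1. Introduction

Traces of matrices that are available only through their action on vectors are needed in statistics and in Lattice QCD, where the matrix is the inverse of the Dirac operator. The Hutchinson method [2] estimates $\operatorname{Tr}(A)$ by $z^HAz$, where the entries of $z$ are independent and uniform on $\{\pm1,\pm i\}$. Probing [3, 4] splits the $N$ indices into classes $C$, here of equal size $r+1$, and uses $t(A)=\sum_C z_C^HAz_C$, where $z_C$ is the restriction of $z$ to $C$. Let $\Omega_{ij}=1$ if $i\ne j$ share a class, and $\Omega_{ij}=0$ otherwise. The products $\bar z_iz_j$, $i\neq j$, are orthonormal, so

$$\mathcal V(A):=\operatorname{Var}(t(A))=\|\Omega\odot A\|_F^2, \tag{1.1}$$

where $\odot$ is the elementwise product. The plain Hutchinson method is the case $r=N-1$.

Deflation treats the $k$ largest singular triplets exactly and applies the estimator to the remainder $A_R$. Gambhir, Stathopoulos and Orginos [1, Theorem 2.6] analyzed it for $r=N-1$ and Haar distributed singular vectors. Their formulas can be written as

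$$E\,\mathcal V(A_R)=p\,\|A_R^\circ\|_F^2. \tag{1.2}$$

For non-Hermitian matrices $p=1-1/N$ and $A^\circ=A$. For Hermitian ones $p=N/(N+1)$ and $A^\circ=A-(\operatorname{Tr}A/N)I$. Their bound $O((N-k)/N^{3/2})$ on the relative standard deviation is $O(N^{-1/2})$ in the practical range of $k$, and they remark without proof that $O(1/N)$ holds.

Later work has mostly concerned the construction of the deflation space. Hutch++ [5] and XTrace [6] obtain it by sketching and bound the variance through the Frobenius norm of the remainder; see the survey [7]. In Lattice QCD, multigrid deflation and multilevel estimators have been developed and combined with probing [8, 9, 10]. We know of no later improvement in the accuracy of (1.2).

Our first contribution, Theorem 2.3, settles the case of a prescribed spectrum. Without probing, the relative standard deviation is asymptotic to $N^{-3/2}$ for non-Hermitian matrices and to $\sqrt{2+2\kappa}\,N^{-3/2}$ for Hermitian ones, with an explicit $\kappa\in[1/N,1]$.

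Our second and main contribution, Theorem 3.6, removes the assumption that the spectrum is prescribed. Let $\tau=1-k/N$. For every $r$, the largest and smallest values of $\mathcal V(A_R)/\|A_R^\circ\|_F^2$ over all matrices with the given singular directions are

$$p+\frac{(1-2p)\tau}{N}\pm\big(2\sqrt\tau+o(1)\big)\sqrt{\frac{p(1-p)}{N}}, \tag{1.3}$$

where $p$ is now the density of $\Omega$, defined in Section 2.

To this order, (1.3) gives the edges of Wachter's law [11] for a uniformly random subspace of dimension $N-k$ in a space of dimension $N^2$. Our subspace is much more structured, since it is generated by rank one matrices. Farrell and Nadakuditi [12] obtained Wachter's law for Kronecker products of Haar matrices, but in the bulk and for ranks proportional to the ambient dimension. The Hermitian case without probing concerns the matrix $(|u_{im}|^2)$, whose spectral gap and low moments were studied in [13, 14].

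Our proof uses the barrier method of Batson, Spielman and Srivastava [15]. It was applied to independent random vectors by Srivastava and Vershynin [16] and made asymptotically sharp by Chafaï and Tikhomirov [17], from whom we borrow the idea of a regularizing shift. Those results do not apply here. Singular vectors are dependent, and for large $r$ the whole interval (1.3) has relative width $o(1)$. Our main new tool is an operator norm estimate of a conditional covariance (Lemma 3.2).

## 2. The effect of the singular vectors on variance

From now on $\Omega$ is any deterministic symmetric $0/1$ matrix with zero diagonal and $r$ ones in each row, $1\le r\le N-1$, and $\mathcal V(A)=\|\Omega\odot A\|_F^2$. We take $N$ large. All constants are independent of $\Omega$, $r$, $k$ and the spectrum.

For unitary $U,V$ with columns $u_m,v_m$, let $A(\alpha)=\sum_m\alpha_mu_mv_m^H$. Its singular values are the $|\alpha_m|$, and deflation sets $k$ of the $\alpha_m$ to zero. We treat two cases together.

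* **Non-Hermitian.** $U,V$ are independent Haar matrices, $\alpha\in\mathbb C^N$, $A^\circ=A$, $\mathbb X=\mathbb C^{N\times N}$, and $p=r/N$.
* **Hermitian.** $U=V$ is Haar, $\alpha\in\mathbb R^N$, $A^\circ$ is the traceless part of $A$, $\mathbb X$ is the real space of traceless Hermitian matrices, and $p=rN/(N^2-1)$.

With $\langle X,Y\rangle=\operatorname{Tr}(X^HY)$, the map $X\mapsto\Omega\odot X$ is an orthogonal projection of $\mathbb X$ of rank $rN=p\dim\mathbb X$. Define

$$s=\sqrt{\frac{p(1-p)}N},\qquad \theta=\frac{1-2p}{Ns},\qquad \mathcal KX=\frac{\Omega\odot X-pX}{s}.$$

Since $1/(N+1)\le p\le N/(N+1)$, we have $s\ge1/(N+1)$ and $|\theta|\le1$. The operator $\mathcal K$ has trace zero, and

$$\mathcal K^2=N(I+\theta\mathcal K),\qquad \mathcal V(A)=p\|A^\circ\|_F^2+s\langle A^\circ,\mathcal KA^\circ\rangle. \tag{2.1}$$

Let $\mathcal A_n=\{A(\alpha)^\circ:\alpha_m=0\text{ for }m>n\}$ and $\mathcal A=\mathcal A_N$. In the non-Hermitian case the matrices $y_m=u_mv_m^H$, $m\le n$, are an orthonormal basis of $\mathcal A_n$. In the Hermitian case the same holds for $n\le N-1$ with the Helmert basis

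$$y_{m+1}=\sqrt{\frac d{d-1}}\Big(u_{m+1}u_{m+1}^H-\frac1d\sum_{a>m}u_au_a^H\Big),\qquad d=N-m,$$

and $\mathcal A_N=\mathcal A_{N-1}$. In both cases $y_m$ is determined by the first $m$ columns of $U$ and $V$.

Let $G_{lm}=\langle y_l,\mathcal Ky_m\rangle$, and let $G_n$ be the leading block of $G$ that corresponds to $\mathcal A_n$. By (2.1), the worst errors of the model on $\mathcal A_n$ are given by the extreme eigenvalues of $G_n$.

Finally, put $K_{ij}=\Omega_{ij}-r/N$, $W_l=K\odot(u_lv_l^H)$ and $Y_{ab}(A)=u_a^H(\mathcal KA)v_b$. If $A=A(\alpha)\in\mathcal A$ and $a\ne b$, then $u_a^HAv_b=0$, and therefore

$$sY_{ab}(A)=\sum_l\alpha_l\,u_a^HW_lv_b. \tag{2.2}$$

### 2.1. The case of a prescribed spectrum

We begin with standard facts.

**Proposition 2.1.** *Let $U,V$ be independent Haar unitary matrices of order $d\ge2$.*

*(a) For any $T$, $E|u_m^HTv_l|^2=\|T\|_F^2/d^2$. For traceless $T,T'$,*

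$$E\big[(u_m^HTu_l)\overline{(u_{m'}^HT'u_{l'})}\big]=\frac{\langle T',T\rangle}{d^2-1}\Big(\delta_{mm'}\delta_{ll'}-\frac{\delta_{ml}\delta_{m'l'}}d\Big).$$

*(b) Every smooth $f(U,V)$ satisfies $\operatorname{Var}f\le(6/d)E|\nabla f|^2$.*

*(c) If $f$ is a polynomial of degree at most $j$ in the entries and their conjugates, then $\|f\|_{L^q}\le q^{3j^2}\|f\|_{L^2}$ for $q\ge2$.*

*Proof.* Part (a) is Schur orthogonality. By [18, Theorem 15] and tensorization, $\operatorname{Ent}(f^2)\le(12/d)E|\nabla f|^2$ in the Frobenius metric, which implies (b).

By Gross's theorem [19], the heat semigroup at time $(3/d)\log(q-1)$ is then a contraction from $L^2$ to $L^q$. The Casimir operator of the defining representation is $d\cdot I$. By Cauchy–Schwarz, that of a tensor product of $j$ copies of it or its conjugate has norm at most $j^2d$. Hence the polynomials in (c) form an invariant space on which the Laplacian has norm at most $j^2d$. Inverting the semigroup on this space gives (c). ∎

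We write $X\prec x$ if $\|X\|_{L^q}\le q^Cx$ for all $q\ge2$ and some constant $C$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-\exp(-N^c)$ for some constant $c>0$ and all large $N$.

The relation $\prec$ is preserved by sums with a common $C$, products of boundedly many factors, square roots and conditional expectations. For each fixed $a>0$, a maximum of at most $N^3$ variables that are $\prec x$ is $\prec N^ax$. By Markov's inequality, $X\prec x$ implies $|X|\le N^ax$ w.o.p.

**Lemma 2.2.** *For all $a,l$ and all $l'\ne l$, we have $\|u_a^HW_l\|\prec s$ and $\|W_lW_{l'}^H\|_F\prec\sqrt N s^2$.*

*Proof.* Each column $K_j$ of the symmetric matrix $K$ has sum zero and squared norm $r(N-r)/N\le2N^2s^2$. By Proposition 2.1,

$$(u_a^HW_l)_j=\bar v_{jl}\;u_a^H\operatorname{diag}(K_j)u_l\prec N^{-1/2}s,$$

$$(W_lW_{l'}^H)_{ii'}=u_{il}\bar u_{i'l'}\;v_l^H\operatorname{diag}(K_i\odot K_{i'})v_{l'}\prec N^{-2}\Big(\sum_jK_{ij}^2K_{i'j}^2\Big)^{1/2}.$$

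Summing squares gives both claims. ∎

**Theorem 2.3.** *Let $A=A(\alpha)$ with deterministic $\alpha$ and $A^\circ\ne0$; in particular, $A$ may be any deflated matrix. Let $\kappa$ be the sum of the fourth powers of the singular values of $A^\circ/\|A^\circ\|_F$. Then $E\,\mathcal V(A)=p\|A^\circ\|_F^2$. For non-Hermitian matrices,*

$$\frac{\operatorname{Var}(\mathcal V(A))}{(E\,\mathcal V(A))^2}=\frac{1-p}p\cdot\frac{N^2+1-2N\kappa}{(N^2-1)^2},$$

*and for Hermitian matrices,*

$$\frac{\operatorname{Var}(\mathcal V(A))}{(E\,\mathcal V(A))^2}=\frac{1-p}p\cdot\frac2{N^2}\Big(1+\frac\kappa{N-r}+O\Big(\frac1N\Big)\Big).$$

*Proof.* Assume $A=A^\circ$ and $\|\alpha\|=1$. Proposition 2.1(a), applied to $U^H,V^H$, gives $E|A_{ij}|^2=1/\dim\mathbb X$ for $i\ne j$, and hence the mean.

In the non-Hermitian case write $K=\sum_t\mu_tf_tf_t^T$, with real orthonormal vectors $f_t$ of sum zero, and let $F_t=\operatorname{diag}(f_t)$. Then $\sum_t\mu_t^2=N^2p(1-p)$ and

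$$\mathcal V(A)-p=\sum_t\mu_t\sum_{m,l}\bar\alpha_m\alpha_l\,(u_m^HF_tu_l)\overline{(v_m^HF_tv_l)}.$$

By Proposition 2.1(a), the second moment of this sum is

$$\frac{N^2p(1-p)}{(N^2-1)^2}\sum_{m,l,m',l'}\bar\alpha_m\alpha_l\alpha_{m'}\bar\alpha_{l'}\Big(\delta_{mm'}\delta_{ll'}-\frac{\delta_{ml}\delta_{m'l'}}N\Big)^2 .$$

The last sum equals $1-2\kappa/N+1/N^2$, as required.

In the Hermitian case consider $E[\langle A_1,\mathcal KA_2\rangle\langle A_3,\mathcal KA_4\rangle]$, where $A_j=A(\alpha^j)$ and each $\alpha^j$ has sum zero. This 4-linear form is invariant under permutations of the coordinates, so it is a combination of the forms indexed by set partitions of $\{1,2,3,4\}$. Partitions with a singleton vanish. By the symmetry between $A_1$ and $A_2$, the form is

$$c_1\langle A_1,A_2\rangle\langle A_3,A_4\rangle+c_2\big(\langle A_1,A_3\rangle\langle A_2,A_4\rangle+\langle A_1,A_4\rangle\langle A_2,A_3\rangle\big)+c_3\sum_m\alpha^1_m\alpha^2_m\alpha^3_m\alpha^4_m .$$

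Evaluating it on $y_1,y_2$ gives

$$EG_{11}^2=c_1+2c_2+c_3\big(1+O(\tfrac1N)\big),\quad EG_{11}G_{22}=c_1+\frac{c_3}{N(N-1)},\quad EG_{12}^2=c_2+\frac{c_3}{N(N-1)}. \tag{2.3}$$

We compute the three left sides. Let $q_i=|u_{i1}|^2$, so that

$$\sum_{i,j}\Omega_{ij}q_iq_j=(1-1/N)(p+sG_{11}).$$

Among ordered pairs of directed edges of $\Omega$, there are $2Nr$ on two vertices and $4Nr(r-1)$ on three; the rest are on four. The corresponding Dirichlet moments are $4$, $2$ and $1$, divided by $N(N+1)(N+2)(N+3)$. The sum therefore has variance

$$\frac{2r(N+1-r)}{(N+1)^2(N+2)(N+3)}.$$

Since $s^2=r(N-r)N^{-3}(1+O(1/N))$, we obtain $EG_{11}^2=\frac2N\big(1+\frac1{N-r}\big)+O(N^{-2})$.

Next decompose $\mathbb X=\mathbb Ry_1\oplus\mathbb T\oplus\mathbb X_1$. Here $\mathbb T=\{u_1w^H+wu_1^H:w\perp u_1\}$, and $\mathbb X_1$ consists of the traceless Hermitian matrices on $u_1^\perp$ and has dimension $N(N-2)$. Given $u_1$, the unit vector $y_2$ is isotropic in $\mathbb X_1$ by Proposition 2.1(a).

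By (2.1), $E\|\mathcal Ky_1\|_F^2=N$. The component of $\mathcal Ky_1$ in $\mathbb T$ has norm $\prec1$, by (2.2) and Lemma 2.2. Hence

$$EG_{12}^2=\frac{N-O(1)}{N(N-2)}=\frac1N+O(N^{-2}).$$

The compression of $\mathcal K$ to $\mathbb T$ has trace

$$\frac2s\Big(\sum_{i,j}\Omega_{ij}q_i(1-q_j)-(N-1)p\Big)=-2\Big(1-\frac1N\Big)G_{11}.$$

As $\operatorname{Tr}\mathcal K=0$, the compression to $\mathbb X_1$ has trace $(1-2/N)G_{11}$. Thus $E[G_{22}\mid u_1]=G_{11}/N^2$, and $EG_{11}G_{22}=O(N^{-3})$.

Solving (2.3) gives $c_1+2c_2=2/N+O(N^{-2})$ and $c_3=2/(N(N-r))+O(N^{-2})$. Finally, $\operatorname{Var}(\mathcal V(A))=s^2(c_1+2c_2+c_3\kappa)$. ∎

**Remark 1.** For $r=N-1$, the factor $(1-p)/p$ is $1/(N-1)$ or $1/N$. The relative standard deviation is therefore $\Theta(N^{-3/2})$, which improves the bound of [1] by the factor $N-k$.

By polarization and Proposition 2.1(c), any $A,A'\in\mathcal A$ with deterministic coefficients satisfy

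$$\langle A,\mathcal KA'\rangle\prec N^{-1/2}\|A\|_F\|A'\|_F. \tag{2.4}$$

In particular, $G_{lm}\prec N^{-1/2}$.

**Corollary 2.4.** *Fix $a>0$. W.o.p., for all $k$ and all $\sigma_1\ge\dots\ge\sigma_N\ge0$, the matrix $A_R=\sum_{m>k}\sigma_mu_mv_m^H$ satisfies*

$$\big|\mathcal V(A_R)-p\|A_R^\circ\|_F^2\big|\le sN^{-1/2+a}\|A_R^\circ\|_F^2 .$$

*Proof.* Let $b_i=\sigma_{k+i}$ for $i\le N-k$, and $b_i=0$ afterwards. Then $A_R=\sum_{i\le N-k}(b_i-b_{i+1})X_i$, where $X_i=\sum_{m=k+1}^{k+i}u_mv_m^H$. The norm $f(i)$ of $X_i^\circ$ is $\sqrt i$ in the non-Hermitian case and $\sqrt{i(N-i)/N}$ in the Hermitian case. Summation by parts and Cauchy–Schwarz give

$$\sum_{i=1}^N(b_i-b_{i+1})f(i)=\sum_{i=1}^Nb_i\big(f(i)-f(i-1)\big)\le C\sqrt{\log N}\,\|A_R^\circ\|_F .$$

In the Hermitian case we first subtract the mean of the $b_i$, which is allowed because $f(0)=f(N)=0$. Now apply (2.4) to the at most $N^3$ pairs $X_i^\circ,X_j^\circ$ that arise as $k$ varies. ∎

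## 3. The effect of an arbitrary spectrum

Corollary 2.4 fixes the order and the phases of the coefficients in advance. To remove this restriction we must locate the extreme eigenvalues of $G_n$, which we do by adding one singular pair at a time. We use the parameters

$$\varepsilon=N^{-1/400},\qquad L=\varepsilon^{-20},\qquad\eta=\varepsilon^{40},\qquad\nu=\varepsilon^7,\qquad\tau_m=m/N .$$

### 3.1. How the next singular pair enters

Define the quadratic form $Z_a(A)=N^{-1}\sum_{b\ne a}\big(|Y_{ab}(A)|^2+|Y_{ba}(A)|^2\big)$ on $\mathcal A$, and let $\zeta_a$ be its norm.

**Lemma 3.1.** $\zeta_a\prec N^{-1/2}$.

*Proof.* By exchanging $U$ and $V$, it suffices to treat the terms $Y_{ab}$. Let $A=A(\alpha)\in\mathcal A$ with $\|\alpha\|=1$. By (2.2),

$$s^2\sum_{b\ne a}|Y_{ab}(A)|^2\le\sum_{l,l'}\alpha_l\bar\alpha_{l'}\Gamma_{ll'},\qquad\Gamma_{ll'}=u_a^HW_lW_{l'}^Hu_a. \tag{3.1}$$

All entries of $\Gamma$ are $\prec s^2$ by Lemma 2.2.

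Suppose that $a,l,l'$ are distinct. Given $u_l,u_{l'},v_l,v_{l'}$, the vector $u_a$ is uniform on the unit sphere of a subspace of codimension two. Compressing a matrix $T$ to that subspace changes its trace by at most $\sqrt2\|T\|_F$. Proposition 2.1 and Lemma 2.2 therefore give

$$\Gamma_{ll'}-\frac{\operatorname{Tr}(W_lW_{l'}^H)}{N-2}\prec s^2N^{-1/2}.$$

Put $x_l=u_lv_l^H$. Since $K_{ij}^2=(1-2r/N)\Omega_{ij}+r^2/N^2$ and $\langle x_{l'},x_l\rangle=0$,

$$\operatorname{Tr}(W_lW_{l'}^H)=(1-2r/N)\big(p\langle x_{l'}^\circ,x_l^\circ\rangle+s\langle x_{l'}^\circ,\mathcal Kx_l^\circ\rangle\big).$$

The first inner product is $0$ in the non-Hermitian case and $-1/N$ in the Hermitian case. The second is $\prec N^{-1/2}$ by (2.4). As $1/N\le2s$, we obtain $\Gamma_{ll'}-\gamma_0\prec s^2N^{-1/2}$ for a constant $\gamma_0=O(s^2)$, which vanishes in the non-Hermitian case.

In the Hermitian case $\sum_l\alpha_l=0$. So in both cases we may subtract $\gamma_0$ from every entry of $\Gamma$ in (3.1). At most $3N$ entries have a repeated index among $a,l,l'$, so the resulting matrix has Frobenius norm $\prec\sqrt Ns^2$. Dividing by $Ns^2$ finishes the proof. ∎

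Let $\mathcal F_m$ be generated by the first $m$ columns of $U$ and $V$, and let $E_m$ and $\operatorname{Var}_m$ be conditional on $\mathcal F_m$. Define

$$h_m=(G_{l,m+1})_{l\le m},\qquad Q_m=N\,E_m(h_mh_m^H),\qquad B_m=I+\theta G_m .$$

By (2.1), $B_m\succeq0$.

**Lemma 3.2.** *Let $d=N-m\ge\varepsilon N$. There are $\mathcal F_m$-measurable $\delta_m\prec\varepsilon^{64}$ and $D_m\succeq0$, with $\operatorname{Tr}D_m\prec1$, such that*

$$-\delta_m(I+B_m)\preceq Q_m-B_m+D_m\preceq\delta_m(I+B_m). \tag{3.2}$$

*Moreover, every $\mathcal F_m$-measurable Hermitian matrix $M$ (real in the Hermitian case) satisfies*

$$\operatorname{Var}_m(h_m^HMh_m)\le\delta_m^2\operatorname{Tr}(M^2Q_m)/N. \tag{3.3}$$

*Proof.* For $T\subset\{1,\dots,N\}$ define the following forms on $\mathcal A$:

$$F_T=\frac1N\sum_{a,b\in T,\ a\ne b}|Y_{ab}|^2,\qquad B=\frac1N\sum_{a,b}|Y_{ab}|^2,\qquad D=\frac1N\sum_a|Y_{aa}|^2 .$$

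The matrix of $B$ is $I+\theta G$, by (2.1). The matrix of $D$ is $G^2/N$, because $\sum_aY_{aa}(A)u_av_a^H$ is the projection of $\mathcal KA$ onto $\mathcal A$. Thus $0\preceq D\preceq B$, and $\operatorname{Tr}D\prec1$ by (2.4). With $\rho=d/N$, let

$$\delta(T)=\big\|(I+B)^{-1/2}\big(F_T-\rho^2(B-D)\big)(I+B)^{-1/2}\big\| .$$

We use the matrix bounded difference inequality [20, Corollary 7.5]. Suppose a Hermitian matrix $F$ of order at most $N$ depends on independent variables, and changing the $a$th variable changes $F$ by a matrix whose square is at most a fixed $J_a^2$. Then

$$P(\|F-EF\|\ge x)\le2N\exp\Big(-\frac{x^2}{8\|\sum_aJ_a^2\|}\Big).$$

Fix $U,V$, and let $T$ contain each index independently with probability $\rho$. The mean of $F_T$ is $\rho^2(B-D)$. Adding $a$ to $T$ increases $F_T$ by a form between $0$ and $Z_a$.

Let $\tilde Z_a=(I+B)^{-1/2}Z_a(I+B)^{-1/2}$ and $\zeta=\max_a\zeta_a\prec N^{-2/5}$. After the same congruence, the increment $X$ satisfies $X^2\preceq\|X\|X\preceq\zeta\tilde Z_a$. Also $\sum_a\tilde Z_a\preceq2I$, since $\sum_aZ_a\preceq2B$. Because $d$ is a mode of $|T|$, we have $P(|T|=d)\ge1/(N+1)$. Hence

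$$P\big(\delta(T)\ge x\;\big|\;U,V,\ |T|=d\big)\le2N(N+1)\,e^{-x^2/(16\zeta)} .$$

Haar measure is invariant under column permutations, so $\delta(T)$ has the same law for every fixed $T$ of size $d$. For $T_0=\{m+1,\dots,N\}$ we conclude that $\delta(T_0)\prec N^{-1/5}\sqrt{\log N}$, and so $\delta(T_0)\prec N^{-1/6}$.

Now let $A$ be a fixed linear combination of $y_1,\dots,y_m$, so that $\mathcal KA$ is $\mathcal F_m$-measurable. Given $\mathcal F_m$, the remaining columns are Haar bases of spaces of dimension $d$. Let $X$ be the compression of $\mathcal KA$ to these spaces. By Proposition 2.1(a), for distinct $a,b>m$,

$$E_m|Y_{ab}(A)|^2=E_m|\langle\mathcal KA,y_{m+1}\rangle|^2 .$$

Indeed, both sides equal $\|X\|_F^2/d^2$ in the non-Hermitian case and $\|X-(\operatorname{Tr}X/d)I\|_F^2/(d^2-1)$ in the Hermitian case. Hence the leading $m\times m$ block of $E_mF_{T_0}$ is $\rho^2(1-1/d)Q_m$.

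Let $D_m$ be the leading block of $E_mD$. Restrict the inequalities

$$\pm\big(F_{T_0}-\rho^2(B-D)\big)\preceq\delta(T_0)(I+B)$$

to this block and apply $E_m$. Since $0\preceq B_m-D_m\preceq B_m$, we obtain (3.2) with $\delta_m=2\rho^{-2}E_m\delta(T_0)+2/d\prec\varepsilon^{64}$.

For (3.3), regard $f=h_m^HMh_m$ as a function of the remaining columns. Its differential is $2\operatorname{Re}\langle\mathcal KA,dy_{m+1}\rangle$, where $A=\sum_l(Mh_m)_ly_l$. Put $a=m+1$. Changing the phase of $u_a$ or $v_a$ does not change $f$. Apart from such changes, a unit tangent vector makes $dy_{m+1}$ a combination of the $u_bv_a^H$ and $u_av_b^H$, $b\ne a$, of norm at most $2$. Thus

$$|\nabla f|^2\le16NZ_a(A)\le16N\zeta_a\|Mh_m\|^2 .$$

Proposition 2.1(b), Cauchy–Schwarz and Proposition 2.1(c) give

$$\operatorname{Var}_mf\le C\varepsilon^{-1}(E_m\zeta_a^2)^{1/2}\,E_m\|Mh_m\|^2 .$$

By Lemma 3.1, this gives (3.3) after enlarging $\delta_m$ within the bound $\delta_m\prec\varepsilon^{64}$. ∎

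### 3.2. How to locate the extreme eigenvalues

Write $\lambda_m=\lambda_{\max}(G_m)$, with $\lambda_0=-\infty$. By interlacing, $\lambda_m$ is nondecreasing. For real $z>\lambda_m$ let $R=(zI-G_m)^{-1}$ and

$$S_m(z)=z-G_{m+1,m+1}-h_m^HRh_m,\qquad w_m(z)=z-\tfrac1N\operatorname{Tr}(B_mR),$$

$$\omega_m(z)=w_m(z)-\theta\tau_m,\qquad\varphi_m(z)=\tfrac1N\operatorname{Tr}\big((I+B_m)R^2\big).$$

The Schur complement $S_m(z)$ is positive exactly when $z>\lambda_{m+1}$, and $S_m'\ge1$. The function $w_m$ is increasing and concave.

Since $B_mR=(1+\theta z)R-\theta I$, we have $\omega_m(z)=z-(1+\theta z)\operatorname{Tr}(R)/N$. Logarithmic differentiation of $\det(zI-G_{m+1})=S_m(z)\det(zI-G_m)$ then gives

$$\omega_{m+1}(z)=\omega_m(z)-\frac{1+\theta z}{N}\,\frac{S_m'(z)}{S_m(z)}\qquad(z>\lambda_{m+1}). \tag{3.4}$$

**Lemma 3.3.** *Let $n\le(1-\varepsilon)N$, and let $x_m$ be $\mathcal F_m$-measurable real numbers for $0\le m<n$. Call $m$ regular if $x_m>\lambda_m$ and $\varphi_m(x_m)\le L$. W.o.p., for every $j\le n$ such that all $m<j$ are regular,*

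$$\max_{m<j}|S_m(x_m)-w_m(x_m)|\le\eta,\qquad M_j:=\frac1N\sum_{m<j}\big(S_m'(x_m)-w_m'(x_m)\big)\le\eta,$$

*and $M_j\ge-\eta$ if in addition $x_m\ge\lambda_m+1/L$ for all $m<j$.*

*Proof.* We multiply every quantity by the $\mathcal F_m$-measurable indicator that $m$ is regular. Then $\|R\|^2\le NL$, and $\operatorname{Tr}(R^2Q_m)/N\le(1+\delta_m)L\prec L$ by (3.2). Write

$$w_m-S_m=G_{m+1,m+1}+\Big(h_m^HRh_m-\tfrac1N\operatorname{Tr}(RQ_m)\Big)+\tfrac1N\operatorname{Tr}\big(R(Q_m-B_m)\big).$$

The first term is $\prec N^{-1/2}$. The second is $\prec\varepsilon^{64}\sqrt L$, by (3.3) and Proposition 2.1(c). By (3.2) and Cauchy–Schwarz, the modulus of the third is at most

$$\delta_m\sqrt{L\operatorname{Tr}(I+B_m)/N}+\sqrt{L/N}\,\operatorname{Tr}D_m\prec\varepsilon^{64}\sqrt L .$$

Since $\varepsilon^{64}\sqrt L=\varepsilon^{54}$, the first claim follows. Similarly,

$$S_m'-w_m'=\Big(\|Rh_m\|^2-\tfrac1N\operatorname{Tr}(R^2Q_m)\Big)+\tfrac1N\operatorname{Tr}\big(R^2(Q_m-B_m)\big).$$

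The first terms are martingale differences $X_m\prec L$. Burkholder's inequality [21], in the form $\|\sum X_m\|_{L^q}\le Cq(\sum\|X_m\|_{L^q}^2)^{1/2}$, shows that they contribute $\prec LN^{-1/2}$ to $M_j$. The second term lies between $-\delta_mL-\|R\|^2\operatorname{Tr}(D_m)/N$ and $\delta_mL$, and $\delta_mL\prec\varepsilon^{44}$. Under the additional hypothesis, $\|R\|\le L$. A union bound over $m$ and $j$ completes the proof. ∎

Fix $n$ with $\tau=\tau_n\in[\varepsilon,1-\varepsilon]$, and let $\xi=\sqrt\tau$, so that $\xi-\tau\ge\varepsilon/4$. Our two barriers are straight lines that closely follow characteristics of the continuous version of (3.4). They are given by

$$(\xi_0,b)=(\xi,\ \xi-\nu)\qquad\text{or}\qquad(\xi_0,b)=(\xi-\varepsilon^2,\ \xi-\varepsilon^2+\nu),$$

together with $\beta=(1+\theta\xi_0)/b$ and $\ell_m=\xi_0+\beta\tau_m$. For both choices, $\varepsilon/2\le\beta\le3\varepsilon^{-1/2}$ and $\beta=\theta+1/\xi_0+O(\varepsilon^6)$. Hence, for $m\le n$,

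$$1+\theta\ell_m=\beta(b+\theta\tau_m)\ge\frac{\varepsilon^2}{16},\qquad \ell_m=\theta\tau_m+2\sqrt{\tau_m}+\frac{(\xi_0-\sqrt{\tau_m})^2}{\xi_0}+O(\varepsilon^6). \tag{3.5}$$

**Lemma 3.4.** *If $\varepsilon\le\tau\le1-\varepsilon$, then w.o.p. there is $z^*=\theta\tau+2\sqrt\tau+O(\varepsilon^6)$ with $z^*>\lambda_n$ and $\omega_n(z^*)\ge\xi-\nu$.*

*Proof.* Use the first line. Set $z_0=\xi$, and let $z_{m+1}$ be the least $z\ge z_m+\beta/N$ with $z>\lambda_m$ and $\varphi_m(z)\le L$. Then $x_m=z_{m+1}$ is $\mathcal F_m$-measurable and every $m$ is regular. We work on the event of Lemma 3.3. The accumulated shift $e_m=z_m-\ell_m$ is nonnegative and nondecreasing.

Let $\gamma=\varepsilon^2/32$. If $z>\lambda_m$ and $1+\theta z\ge\gamma$, then

$$\gamma R^2\preceq(1+\theta z)R^2=B_mR^2+\theta R\preceq B_mR^2+\frac\gamma2R^2+\frac1{2\gamma}I .$$

Taking traces and using $w_m'=1+\operatorname{Tr}(B_mR^2)/N$ gives $\varphi_m\le\gamma^{-2}w_m'$. Consequently,

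$$w_m'(z)\ge\varepsilon^{-12}\quad\text{if }1+\theta z\ge\gamma\text{ and }\varphi_m(z)\ge L. \tag{3.6}$$

We prove by induction on $j\le n$ that

$$z_j>\lambda_j,\qquad e_j\le\varepsilon^{10},\qquad\omega_j(z_j)\ge\xi+\varepsilon^{-12}e_j-\beta M_j. \tag{3.7}$$

This is clear for $j=0$. Assume it for some $j<n$.

By construction, $\varphi_j(\ell_{j+1}+e)>L$ for $e_j\le e<e_{j+1}$. By (3.5), $1+\theta(\ell_{j+1}+e)\ge\gamma$ for $0\le e\le\varepsilon^{10}$. If $e_{j+1}>\varepsilon^{10}$, then (3.6) and (3.7) give $\omega_j(z)\ge\varepsilon^{-2}-\beta\eta$ at $z=\ell_{j+1}+\varepsilon^{10}$. This is impossible, since at that point $\omega_j(z)\le z=O(\varepsilon^{-1/2})$. So $e_{j+1}\le\varepsilon^{10}$.

Concavity on $[z_j,z_j+\beta/N]$ and (3.6) on the remaining interval give

$$\omega_j(z_{j+1})\ge\omega_j(z_j)+\frac\beta Nw_j'(z_{j+1})+\varepsilon^{-12}(e_{j+1}-e_j). \tag{3.8}$$

In particular, $\omega_j(z_{j+1})\ge\xi-\beta\eta$. Lemma 3.3 and (3.5) now yield

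$$S_j(z_{j+1})\ge\xi-\beta\eta+\theta\tau_j-\eta\ge b+\theta\tau_{j+1}+2\varepsilon^9\ge\frac{1+\theta z_{j+1}}\beta>0 .$$

Hence $z_{j+1}>\lambda_{j+1}$, and (3.4) gives

$$\omega_{j+1}(z_{j+1})\ge\omega_j(z_{j+1})-\frac\beta NS_j'(z_{j+1}).$$

Together with (3.8), this proves (3.7) for $j+1$. Take $z^*=z_n$. ∎

**Lemma 3.5.** *If $16\varepsilon\le\tau\le1-\varepsilon$, then $\lambda_n\ge\theta\tau+2\sqrt\tau-O(\varepsilon^2)$ w.o.p.*

*Proof.* Use the second line and $x_m=\ell_{m+1}$. We work on the event of Lemma 3.3, intersected with the events of Lemma 3.4 for all admissible sizes and with $\{\max_l|G_{ll}|\le1\}$. On it, $\operatorname{Tr}(I+B_m)\le3N$.

Suppose that $\ell_m\ge\lambda_m+\nu$ for all $m\le n$. For $z\ge\ell_m$ we then have

$$\varphi_m\le3\nu^{-2}\le L,\qquad w_m'\le1+L,\qquad|w_m''|\le6\nu^{-3}.$$

Thus every $m<n$ is regular and $|M_j|\le\eta$. We claim that

$$\omega_j(\ell_j)\le\xi_0+\beta\eta\tau_j-\beta M_j\qquad(j\le n). \tag{3.9}$$

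This holds for $j=0$. If it holds for some $j<n$, then

$$0<S_j(\ell_{j+1})\le\xi_0+2\beta\eta+\frac{\beta(1+L)}N+\theta\tau_j+\eta\le b+\theta\tau_{j+1}=\frac{1+\theta\ell_{j+1}}\beta .$$

By (3.4) and the bound on $w_j''$,

$$\omega_{j+1}(\ell_{j+1})\le\omega_j(\ell_j)+\frac\beta N\big(w_j'(\ell_{j+1})+\eta-S_j'(\ell_{j+1})\big),$$

which proves (3.9) for $j+1$.

In particular, $\omega_n(\ell_n)\le\xi-\varepsilon^2+2\beta\eta$. However, (3.5) gives $\ell_n-z^*\ge\varepsilon^4-O(\varepsilon^6)>0$, so $\omega_n(\ell_n)\ge\omega_n(z^*)\ge\xi-\nu$. This is a contradiction.

Therefore $\lambda_m>\ell_m-\nu$ for some $m\le n$. Since $\ell_m-\nu\ge\xi_0-\nu>3\sqrt\varepsilon\ge\lambda_{\lceil\varepsilon N\rceil}$, we have $\tau_m\ge\varepsilon$. Comparing (3.5) with the upper bound of Lemma 3.4 at size $m$ gives $(\xi_0-\sqrt{\tau_m})^2=O(\varepsilon^6)$. Thus $\sqrt{\tau_m}=\xi+O(\varepsilon^2)$, and

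$$\lambda_n\ge\lambda_m\ge\theta\tau_m+2\sqrt{\tau_m}-O(\varepsilon^6)\ge\theta\tau+2\sqrt\tau-O(\varepsilon^2).\qquad∎$$

### 3.3. The worst case error of the model

We can now prove the main result. The triplets are numbered so that the $N-k$ retained ones come first.

**Theorem 3.6.** *There is an absolute constant $c>0$ such that, for large $N$, for every pattern $\Omega$, and in both the Hermitian and the non-Hermitian case, the following holds with probability at least $1-\exp(-N^c)$. For every $0\le k<N$, with $\tau=1-k/N$,*

$$\max_{A_R}\frac{\mathcal V(A_R)}{p\|A_R^\circ\|_F^2}=1+\sqrt{\frac{1-p}{Np}}\,\Big(\theta\tau+2\sqrt\tau+O(N^{-1/800})\Big),$$

$$\min_{A_R}\frac{\mathcal V(A_R)}{p\|A_R^\circ\|_F^2}=1+\sqrt{\frac{1-p}{Np}}\,\Big(\theta\tau-2\sqrt\tau+O(N^{-1/800})\Big).$$

*Here $A_R$ ranges over all matrices $\sum_{m\le N-k}\alpha_mu_mv_m^H$ with $A_R^\circ\ne0$.*

*Proof.* By (2.1), we must show that w.o.p., for all $n$, the extreme eigenvalues of $G_n$ are

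$$\theta\tau_n\pm2\sqrt{\tau_n}+O(\sqrt\varepsilon). \tag{3.10}$$

For $16\varepsilon\le\tau_n\le1-\varepsilon$, Lemmas 3.4 and 3.5 give the largest eigenvalue. For $\tau_n<16\varepsilon$ we use $-\eta\le G_{11}\le\lambda_n\le\lambda_{\lceil16\varepsilon N\rceil}=O(\sqrt\varepsilon)$, which holds w.o.p.

Replacing $(G,\theta)$ by $(-G,-\theta)$ leaves $B_m$, $Q_m$, $D_m$ and (3.3) unchanged. Section 3.2 therefore applies equally to the smallest eigenvalue. A union bound proves (3.10) for all $n\le n_0=\lfloor(1-\varepsilon)N\rfloor$.

It remains to treat the full matrix $G$, since interlacing then covers $n_0<n\le N$. Apply one independent uniform permutation $\pi$ to the columns of both $U$ and $V$. This does not change $\mathcal A$, and the new block $G^\pi_{n_0}$ has the law of $G_{n_0}$.

Fix $U,V$, and take two unit elements $A(\alpha)$ of $\mathcal A$ that attain the two extreme eigenvalues of $G$. Their total squared coefficient mass on the $N-n_0$ indices discarded by $\pi$ has mean at most $4\varepsilon$. With probability at least $1/2$ over $\pi$, both therefore lie within $\sqrt{8\varepsilon}$ of $\mathcal A^\pi_{n_0}$, and so within $6\sqrt\varepsilon$ of its unit sphere. In that event each extreme eigenvalue of $G$ differs from that of $G^\pi_{n_0}$ by at most $12\sqrt\varepsilon\,\|G\|$.

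If $G^\pi_{n_0}$ also satisfies (3.10), then $\|G\|\le4+12\sqrt\varepsilon\,\|G\|$. Hence $\|G\|\le5$, and $G$ satisfies (3.10) with a larger constant. The failure probability for $G$ is thus at most twice that for $G_{n_0}$. ∎

**Remark 2.** Without probing, the extremes are $1+(-\tau\pm2\sqrt\tau+o(1))/N$. For classes of fixed size $r+1$ they tend to $(1\pm\sqrt{\tau/r})^2$. For a fixed number $\chi\ge2$ of classes they are $1\pm(2\sqrt{\tau(\chi-1)}+o(1))/\sqrt N$.

**Remark 3.** The extremal coefficients depend on $U$ and $V$, with no restriction on their order, signs or phases. For ordered nonnegative coefficients, Corollary 2.4 gives an error that is smaller by almost a factor $\sqrt N$. The exponent $1/800$ has not been optimized, and we give no numerical value for the threshold on $N$.

**Remark 4.** The bounds, apart from their sharpness, need only a few Haar moments. Let $j=\lceil\log^2N\rceil$. Since $\|G\|\le N+1$ always, (3.10) gives

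$$E\operatorname{Tr}(G_n-\theta\tau_nI)^{2j}\le2N(2\sqrt{\tau_n}+C\sqrt\varepsilon)^{2j}.$$

The left side involves only moments of $(U,V)$ of degree at most $8j$. Suppose a law on unitary matrices shares these moments. By Markov's inequality, the upper bound for the maximum and the lower bound for the minimum still hold for all $k$, with probability at least $1-1/N$ and with $O(1/\log N)$ in place of $O(N^{-1/800})$.

The next result strengthens [1, Corollary 2.7], which compares expectations.

**Corollary 3.7.** *Let $r=N-1$. W.o.p. the following hold for all $A=A(\alpha)$ simultaneously.*

*(a) If $A^\circ\neq0$ and $A_R$ is obtained by deflating any set of triplets, then*

$$\frac{\mathcal V(A_R)}{\mathcal V(A)}=(1+\vartheta)\frac{\|A_R^\circ\|_F^2}{\|A^\circ\|_F^2},\qquad|\vartheta|\le\frac{4+o(1)}N .$$

*(b) In the non-Hermitian case, deflating a largest singular value $\sigma$ lowers the variance by $(1+O(N^{-1/2}))\sigma^2$. Hence the variance decreases strictly with $k$ until the remainder vanishes.*

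*Proof.* For (a), apply Theorem 3.6 with $k=0$ to both matrices.

For (b), let $|\alpha_j|=\sigma$ be largest, so that $\|A_R\|_F\le\sqrt N\sigma$. By (2.1),

$$\big|\mathcal V(A)-\mathcal V(A_R)-p\sigma^2\big|\le s\|G\|(1+2\sqrt N)\sigma^2 .$$

Here $s\le1/N$ and $\|G\|\le4$. The same bound applies to each successive remainder. ∎

## 4. Application to deflation and probing in Lattice QCD

The inverse of the Wilson–Dirac matrix has the form $A=\gamma_5X$, where $X$ is Hermitian and $\gamma_5$ is diagonal with entries $\pm1$ in a chiral basis. Its left and right singular vectors are thus not independent, and singular value deflation of $A$ is eigenvalue deflation of $X$ [9]. By (1.1), $\mathcal V(A)=\mathcal V(X)$. Since our Hermitian results allow coefficients of both signs, they cover this structure when the eigenvectors of $X$ are modeled as Haar distributed.

Theorem 3.6 also shows what the model cannot explain. We have $s/p\le r^{-1/2}$. So for large $r$, w.o.p. and for all spectra,

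$$\frac{\mathcal V(A_R)}{\mathcal V(A)}=\big(1+O(r^{-1/2})\big)\frac{\|A_R^\circ\|_F^2}{\|A^\circ\|_F^2}.$$

Deflation then has asymptotically the same relative benefit with probing as without it, even if the spectrum is chosen after the singular vectors.

In the experiments of [1], deflation alone gains about 30%, while on top of hierarchical probing it gains a factor of 15 to 20. For $N=25{,}165{,}824$ and 512 equal classes, the exact non-Hermitian formula of Theorem 2.3 gives a relative standard deviation below $10^{-6}$. The observed synergy is far outside the fluctuations of the Haar model. This is consistent with the explanation in [1], which rests on the spatial decay of the matrix elements.

## 5. Conclusion

We have determined the accuracy of the random unitary model for the deflated variance, and extended the model to all regular probing patterns. For a prescribed spectrum and no probing, its relative error is of order $N^{-3/2}$. Over all spectra, its worst errors are given by the Wachter edges (1.3), for every number of deflated triplets.

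Without probing, the model thus predicts the gain from deflation for individual matrices to relative accuracy $(4+o(1))/N$. With probing on large classes, it predicts no additional gain from deflation for any spectrum, so a model of that gain must include the spatial structure of the singular vectors.
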